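# Imagination as a Substitute for Memory in Optimistic Cognition

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimist with $N$ deterministic hypotheses makes a bounded number of errors. To do so it records which hypotheses have been contradicted, and this takes $N$ bits. We ask how much of the record is needed when, as in the dual process framework of Sunehag and Hutter, the hypotheses come conditioned on the history and describe only the future. We show that $\Theta(\log N)$ bits are necessary and sufficient for a finite error bound that holds with high probability. The agent keeps two hypotheses at a time and occasionally treats an imagined course of exploration as if it had taken place. Without randomness, $O(\sqrt N\log N)$ bits suffice. The saving depends on foresight, since any fixed limit on lookahead makes $\Omega(N)$ bits necessary. It also has a price: with polylogarithmic memory the optimal error bound is $\exp(N^{1+o(1)})$, and a polynomial bound requires $N^{1-o(1)}$ bits.

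**Keywords:** Optimism, Memory, Imagination, Reinforcement Learning

## Introduction

Sunehag and Hutter (2014) divide an agent into a system that generates hypotheses and a system that acts on the most optimistic of them. The second system never looks at the history. It receives hypotheses that have already been conditioned, so that each says what will happen from now on. Apart from this conditioning, experience enters only through the first system's record of which hypotheses are still consistent. That record gives the finite error bound of Sunehag and Hutter (2012), which is developed further in Sunehag and Hutter (2015). It costs one bit per hypothesis. Since the framework is intended for agents with limited resources, we ask whether this cost can be avoided.

For prediction it can, because one may keep a single hypothesis and move to the next when it fails (Gold, 1967). Acting is harder. A wrong hypothesis may survive forever while the agent misses rewards that the true one promises, so promises must be tested. An agent that forgets which ones it has tested seems bound either to test them forever or to ignore one that is new.

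We prove that this reasoning is correct for every fixed lookahead, and that it fails for an agent that can look arbitrarily far ahead. If an exploration routine has been repeated many times, one more repetition is unlikely to test anything new. The agent can therefore simulate the next repetition and accept the simulated tests as a record of real ones. Nesting this step gives a finite error bound with logarithmic memory. Remembering and imagining are closely related in humans (Schacter et al., 2007), who sometimes confuse the two (Johnson and Raye, 1981). Our agent confuses them deliberately and at a controlled rate.

The closest work on memory concerns prediction with expert advice. With $S$ bits and a loss sequence fixed in advance, the optimal regret over $T$ rounds is $\sqrt{NT/S}$ up to logarithms (Srinivas et al., 2022; Peng and Rubinstein, 2023). Woodruff et al. (2023) treat deterministic learners, and Brukhim et al. (2026) treat bandit feedback. These learners do not see future predictions, and their regret bounds grow with $T$. Finite memory together with lookahead is studied in delay games (Winter and Zimmermann, 2020), where no learning is involved. We know of no earlier agent that has a finite error bound for all finite deterministic classes while keeping $o(N)$ bits.

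**Outline.** After fixing notation we add a memory limit to the dual process framework. We then define hypothesis generation by imagination and bound its errors, with and without randomness. The last main section gives lower bounds for all agents, optimistic or not.

**General Reinforcement Learning.** Actions, observations and rewards come from finite sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$. A history is $h_t=a_1o_1r_1\dots a_to_tr_t$. An environment $\nu$ maps every history and action to an observation and a reward. For a discount factor $0\le\gamma<1$, $V^*_\nu(h_t)$ is the largest value of $\sum_{i\ge0}\gamma^ir_{t+1+i}$ attainable in $\nu$ after $h_t$.

A class is a list $\mathcal M=(\nu_1,\dots,\nu_N)$ with $N\ge2$ that contains the true environment $\mu$. Repetitions are allowed. The conditioned environment $\nu(\cdot|h)$ is the map $(h',a)\mapsto\nu(hh',a)$, which is defined even if $h$ contradicts $\nu$. We write $\mathcal M_t$ for the list of all $N$ environments conditioned on $h_t$. Logarithms are to base 2.

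## An agent framework with limited memory

**Definition 1 (Agent with $S$ bits).** *An agent with $S$ bits has at most $2^S$ states, one of which is initial. Its action after $h_t$ is a function of its state, of $\mathcal M_t$ and of a fresh random number. Its next state is a function of these and of the new observation and reward. The same two functions are used for all classes of size $N$. The agent is deterministic if it ignores the random numbers. It has lookahead $L$ if it uses only what the members of $\mathcal M_t$ say about the next $L$ steps.*

We charge neither for computation nor for conditioning the hypotheses. The number $S$ measures what the agent must carry in addition to them.

**Definition 2 (Error bound).** *Fix $0<\varepsilon<1/2$. Time $t$ is an error if*
$$\sum_{i\ge0}\gamma^ir_{t+1+i}<V^*_\mu(h_t)-\varepsilon .$$
*An agent has error bound $E$ with confidence $1-\delta$ if, for every class of size $N$ and every $\mu$ in it, it makes at most $E$ errors in its whole life with probability at least $1-\delta$.*

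Let $H$ be the least positive integer with $\gamma^H\le\varepsilon(1-\gamma)$. For $\gamma=0$ we have $H=1$.

**Example 3.** *The optimist of Sunehag and Hutter (2012) stores the set of uncontradicted hypotheses. It is a deterministic agent with $N$ bits and error bound $H(N-1)$.*

### The Decision Function

Our agents have a working class consisting of one *candidate* $\nu$ and some of the other $N-1$ hypotheses, which we call *challengers*. The *leader* is the member with the largest $V^*$. Ties go first to the candidate and then to the lowest index. The agent takes the first action that is optimal for the leader, so its decision function is optimistic in the sense of Sunehag and Hutter (2014).

Contradicted challengers leave the working class. A *test* is a step at which the leader is a challenger and is contradicted.

**Lemma 4.** *Suppose that nothing is added to the working class. If $\gamma>0$, the leader remains the leader until it is contradicted. For every $\gamma$, if the percepts come from the candidate $\nu$, then every challenger that becomes the leader is eventually tested.*

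*Proof.* Let $\rho$ lead at $h$ and correctly predict the step to $h'$, with reward $r$. Then $V^*_\rho(h)=r+\gamma V^*_\rho(h')$, while every other surviving member $\rho'$ has $V^*_{\rho'}(h)\ge r+\gamma V^*_{\rho'}(h')$. If $\gamma>0$, a member ranked above $\rho$ at $h'$ would therefore have been ranked above it at $h$.

A leading challenger promises strictly more than $V^*_\nu$, which cannot be obtained in $\nu$. For $\gamma=0$ it is contradicted at once. For $\gamma>0$ it is followed until it is contradicted, and this must happen since otherwise its promise would be kept. □

### Hypothesis Generation by Imagination

The first candidate is $\nu_1$. When the candidate is contradicted, the next hypothesis in the list replaces it and the generator starts afresh. The time spent with one candidate is a *phase*. Since $\mu$ is never replaced, there are at most $N$ phases.

Until a phase ends, the percepts are those of its candidate $\nu$. We therefore describe the generator as if $\nu$ were true. Fix $1\le d<N$ and put $m=\lceil N/d\rceil$.

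**Definition 5 (Episode).** *Let $X$ be a set of challengers. The episode that disregards $X$ starts with the working class $\mathcal M\setminus X$ and follows the decision function until the $d$-th test. If there are fewer than $d$ tests, it is endless. We write $D$ for the set of challengers tested in it.*

The set $X$ may be large, but it need not be stored. At the start of the episode the agent can find $D$ by simulation in $\nu$. By Lemma 4, every leader during the episode lies in $\{\nu\}\cup D$. This small working class therefore produces the same actions as $\mathcal M\setminus X$, and it is the one the agent keeps.

**Definition 6 (Hypothesis generation by imagination).** *Let $0<p\le1/2$. The routine $R_0$ takes no steps and returns $\emptyset$. For $k\ge1$, the routine $R_k$ repeats the following pass.*

- *With probability $1-p$, run $R_{k-1}$ in reality and discard what it returns.*
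- *With probability $p$, imagine a run of $R_{k-1}$, that is, simulate it in $\nu$ from the current history without acting. If it enters an endless episode, do nothing. If it returns $X$, play in reality the episode that disregards $X$. Should that episode end, stop and return $X\cup D$.*

*An episode started directly by $R_k$ has level $k$. In each phase the agent runs $R_m$.*

Since $D$ is disjoint from $X$, any set returned by $R_k$ contains exactly $kd$ challengers. As $md>N-1$, the routine $R_m$ never returns.

**Example 7.** *Let $\gamma=0$ and $d=1$. Suppose that $\nu_2$ and $\nu_3$ take turns promising a reward that the candidate denies, and that $\nu_4$ agrees with the candidate until it makes such a promise in the distant future. Then $R_1$ tests whichever hypothesis speaks next. $R_2$ does this for a while, imagines one more test, carries out the other, and returns $\{\nu_2,\nu_3\}$. Eventually $R_3$ imagines a run of $R_2$ and disregards both. It then waits for $\nu_4$ without further errors, however long the wait is.*

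The recursion needs no stack. When an episode of level $k$ ends, the next event is always a new pass of $R_{k+1}$, and passes remember nothing. The agent stores the candidate, the level of the latest episode (0 at the start), the surviving part of $D$, and one bit saying whether the episode is endless. The number of states is at most
$$N\cdot(N+1)\cdot N^d\cdot2\le N^{d+4}. \tag{1}$$

### Error Analysis

The danger is that imagination dismisses the truth. Say that a challenger is *overlooked* if it belongs to $X$ in the first real episode for which it belongs to $X\cup D$.

**Lemma 8.** *If $\mu$ is overlooked in no phase, then the number of errors is at most $H(N+n)$, where $n$ is the total number of tests.*

*Proof.* Suppose that $\mu$ is a challenger. If $\mu\in D$, then $\mu$ and $\nu$ disagree during that episode, so the phase ends by the end of it. As $\mu$ is not overlooked, every episode begun in the phase has $\mu\notin X$. This is also true when $\mu$ is the candidate. Hence the leader always has value at least $V^*_\mu$.

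If none of the next $H$ steps is a test or the end of a phase, then by Lemma 4 the agent receives the first $H$ rewards that the leader promised. It falls short of the leader's value by at most $\gamma^H/(1-\gamma)\le\varepsilon$. Each test and each end of a phase therefore accounts for at most $H$ errors. □

**Theorem 9 (Finite error bound with logarithmic memory).** *Let $0<\delta<1$ and $p=\delta/(2N^2)$. The agent of Definition 6 has $(d+4)\log N$ bits and holds at most $d+1$ hypotheses at a time. With confidence $1-\delta$ it has error bound*
$$H\,(2N^2/\delta)^{\lceil N/d\rceil+1}.$$

With $d=1$, two hypotheses and $5\log N$ bits suffice. There may be exponentially many imagined runs, so we cannot afford a separate risk for each. The point of the proof is that each level endangers the truth only once.

*Proof.* Consider one phase, continued forever with percepts from $\nu$. The actual phase agrees with this continuation until it ends.

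Let $\mu$ be a challenger and fix a level $k$. List in time order the passes of all real runs of $R_k$. A pass is *early* if no real episode before it has $\mu\in X\cup D$. It is *decisive* if its run of $R_{k-1}$, real or imagined, returns a set containing $\mu$.

No early pass follows a decisive one. Indeed, an imagined result becomes the set $X$ of a real episode, and a nonempty real result is the set $X\cup D$ of a real episode. So at most one pass is both early and decisive.

Given everything before a pass, the real and the imagined run have the same distribution. Whether the pass is decisive is therefore independent of whether it is imagined. Summing over the passes gives
$$\Pr(\text{some pass is early, decisive and imagined})=p\;\mathbb E[\text{number of early decisive passes}]\le p .$$
This event is necessary for $\mu$ to be overlooked at level $k$. Over all levels and phases, $\mu$ is thus overlooked with probability at most $Nmp\le\delta/2$.

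It remains to count tests. Let $e_k$ be the supremum, over starting histories, of the expected number of real episodes in $R_k$. If $R_{k-1}$ returns with probability $s$ from the current history, then the current pass is the last one with probability $ps+(1-p)(1-s)\ge p$. By induction, every run, including its nested simulations, almost surely has finitely many passes. Moreover $e_0=0$ and $e_k\le1+e_{k-1}/p$, so $e_m\le p^{-m}$.

The expected number $\mathbb E n$ of tests over all phases is at most $Ndp^{-m}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$N+n\le N+2Ndp^{-m}/\delta\le p^{-m-1}.$$
Lemma 8 and (1) complete the proof. □

Rare random transitions take the place of counters here, as they do in Hellman and Cover (1970). If we can afford the counters, foresight tells us exactly when imagination is safe.

**Theorem 10 (Deterministic agents).** *There is a deterministic optimistic agent with $(d+4)\log N+m\log(N+1)$ bits that always makes at most $H(N+1)^{m+1}$ errors. In particular, $d=\lfloor\sqrt N\rfloor$ gives a finite error bound with $O(\sqrt N\log N)$ bits.*

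*Proof.* Redefine $R_k$ as follows. On entry it simulates consecutive runs of $R_{k-1}$, each starting where the previous one ended. Let $Y_1,Y_2,\dots$ be the sets they return. Let $r$ be the first index for which the $r$-th run never returns or
$$Y_r\subseteq Y_1\cup\dots\cup Y_{r-1}.$$
There are $N-1$ challengers, so $r\le N$.

In the first case, $R_k$ carries out the $r$ runs. In the second it carries out $r-1$ runs and then recovers $Y_r$ by imagining the next one. It plays the episode that disregards $Y_r$ and, if that episode ends, returns $Y_r\cup D$. This needs one counter in $\{0,\dots,N\}$ per level in addition to (1).

By induction on $k$, every member of a returned set was tested during the run that returned it. Hence every disregarded challenger has already been tested, and none is overlooked. The maximal number of episodes satisfies $e_1=1$ and $e_k\le Ne_{k-1}+1$, so $e_m\le(N+1)^{m-1}$. Thus $N+n\le N+Nd(N+1)^{m-1}\le(N+1)^{m+1}$, and Lemma 8 applies. □

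**Remark 11 (The foresight that is used).** *For $\gamma>0$, Lemma 4 shows that an episode is endless exactly when the candidate becomes its leader. The generator then needs only simulation and exact comparison of optimal values. The optimistic decision function already makes such comparisons.*

## The Price of Forgetting

In this section there are two actions, and $\{0,\frac12,1\}\subseteq\mathcal R$. We consider any agent with $S$ bits that has an integer error bound $E$ with confidence $3/4$. The proofs remain valid if the agent is also told the time.

Most of our classes have the following form. Observations are constant, a *safe* action pays $1/2$, and a *risky* action pays $0$. The only exception is that in each step one index $x\ge2$ may be *on offer*, and then the risky action pays $1$ under $\nu_x$. The schedule of offers is fixed in advance. Thus $\mathcal M_t$ shows all future offers and no past ones.

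A *stretch* consists of $E+1$ consecutive steps with the same offer. For a schedule with $T$ stretches, let $\chi_t$ indicate that the agent, running in $\nu_1$, takes the risky action during stretch $t$. Each risky action is an error in $\nu_1$, so
$$\mathbb E\sum_t\chi_t\le E+T/4. \tag{2}$$
Suppose that the index $x$ of stretch $t$ has not been on offer before. On the event $\chi_t=0$, the runs in $\nu_1$ and $\nu_x$ coincide through that stretch, and the latter makes $E+1$ errors. Hence
$$\Pr(\chi_t=1)\ge3/4\quad\text{for every first offer.} \tag{3}$$

**Theorem 12 (Memory needed for any finite bound).** *We have $2^S\ge3N/4$. If the agent has a finite lookahead $L$, then $S\ge0.18\lfloor(N-1)/2\rfloor$, whatever $L$ and $E$ are.*

The first claim shows that the order of memory in Theorem 9 is optimal. The second adapts the usual argument for the index problem in one-way communication (see Kremer et al., 1999).

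*Proof.* For the first claim, divide time into rounds of $\lceil\log N\rceil$ steps. Let $\nu_i$ pay 1 when the action equals the current bit of the binary expansion of $i-1$, and 0 otherwise. Fix the random numbers and a round. The state at its start determines the actions for as long as all rewards are 1. So the round is free of errors in at most $2^S$ of the environments. Averaging over $T$ rounds gives $2^S/N\ge\frac34(1-E/T)$. Let $T\to\infty$.

For the second claim, put $n=\lfloor(N-1)/2\rfloor$ and name $2n$ of the indices $x\ge2$ by pairs $(i,c)$ with $i\le n$ and $c\in\{0,1\}$. Draw $z\in\{0,1\}^n$ and $i_1,\dots,i_T\le n$ independently and uniformly. Round $t$ consists of $L$ steps without offers, followed by a stretch offering $(i_t,z_{i_t})$. The state $v_t$ at its start does not depend on $i_t$. The behaviour during the round depends on the schedule only through $v_t$ and that round's offer.

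By (2), some round $t$ has $\Pr(\chi_t=1)\le1/4+E/T$. If its offer is replaced by $(i_t,1-z_{i_t})$, then (3) makes this probability at least $3/4$.

Given $v_t$ and $i$, draw a fair bit $c$ and simulate the round with offer $(i,c)$. Guess $z_i=1-c$ if $\chi_t=1$, and $z_i=c$ otherwise. Averaged over $i$, the guess fails with probability at most $1/4+E/(2T)$. For large $T$, independence of the $z_i$ and Fano's inequality give
$$S\ge n\bigl(1-h_2(1/4+E/(2T))\bigr),$$
where $h_2$ is the binary entropy. Let $T\to\infty$ and use $1-h_2(1/4)>0.18$. □

**Agents with unlimited foresight.** We now show that the exponential error bound cannot be avoided. We need an inequality of the kind used by Russo and Zou (2016). Entropy $\mathbb H$ and mutual information $\mathbb I$ are measured in nats.

**Lemma 13.** *Let $\xi$ be a vector of independent fair signs, independent of a $\sigma$-field $\mathcal G$. If a vector $c$ is determined by $\mathcal G$ and a finite random variable $Z$, then*
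$$\mathbb E\langle c,\xi\rangle\le\sqrt{2\,\mathbb E|c|^2\;\mathbb I(Z;\xi|\mathcal G)}.$$

*Proof.* Put $u=\mathbb E[\xi|Z,\mathcal G]$. Independence and Pinsker's inequality give $\mathbb I(Z;\xi|\mathcal G)\ge\sum_i\mathbb I(Z;\xi_i|\mathcal G)\ge\mathbb E|u|^2/2$. Apply Cauchy–Schwarz to $\mathbb E\langle c,\xi\rangle=\mathbb E\langle c,u\rangle$. □

**Theorem 14 (Errors forced by limited memory).** *Let $S\ge1$, let $m\ge2$ be an integer, and put $J=\lceil2\log m\rceil$. If*
$$N\ge2500\,mJS\min\{m,JS\},$$
*then $E\ge2^m$.*

We hide the first offers by a knockout tournament, similar to the repeated halving of Munro and Paterson (1980). When a stretch is close, its results in the tournament cannot be read from the remaining schedule. To favour the winners, the agent must remember something about each time scale, and all the scales compete for the same $S$ bits.

*Proof.* Put $\beta=\min\{JS,\sqrt{mJS}\}$, so that $\beta\ge\sqrt S\ge1$. Choose an even integer $b$ with $400\beta^2\le b\le402\beta^2$. The assumption gives $N\ge6bm$. Let $\ell_k=b2^k$ for $k\ge0$ and let $T=\ell_m$.

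*The schedule.* There are $T$ consecutive stretches, numbered $0,\dots,T-1$, and no offers afterwards. Every stretch is a winner of level 0. For $k<m$, a *match* of level $k$ is an interval $K=[j2^{k+1},(j+1)2^{k+1})\subseteq[0,T)$ with $j$ an integer. Each half of $K$ contains one winner of level $k$. An independent fair sign $\xi_K$ promotes the left one (if $+1$) or the right one (if $-1$) to level $k+1$. Let $G_t$ be the highest level reached by stretch $t$.

Choose the offers backwards. The offer $x_s$ is the least index $x\ge2$ that differs from $x_t$ for all $t$ with
$$s<t\le s+2\ell_{G_t}. \tag{4}$$
For each value of $G_t$, at most $2b+1$ stretches satisfy (4). As $(2b+1)(m+1)+2\le6bm\le N$, an index is always available.

Each of the $b$ winners of level $m$ is a first offer. Write $\Lambda_k=2^k\sum_{t:G_t\ge k}\chi_t$. Then (2) and (3) give
$$\mathbb E(\Lambda_m-\Lambda_0)\ge T/2-E. \tag{5}$$
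We will show that the left side is at most $T/4$. It suffices to do so with the agent's random numbers fixed. Let $v_s$ be its state at the start of stretch $s$ when running in $\nu_1$. For $s\ge T$, let $v_s$ be a fixed constant.

*What the future reveals.* For an integer $\tau$, let $\mathcal F_\tau$ be generated by the signs, over all levels $i$, of the matches of level $i$ that contain some $t>\tau+2\ell_i$.

The offers $x_s$ with $s\ge\tau$ are $\mathcal F_\tau$-measurable. Indeed, for $t>s$, condition (4) says that at every level $i$ with $2\ell_i<t-s$, the match containing $t$ chose the half containing $t$. Consequently, for $s\ge\tau$, all states and actions from stretch $s$ onwards are determined by $v_s$ and $\mathcal F_\tau$.

Let $\tau_k$ be the least multiple of $\ell_k$ that is at least $\tau$. For $k<m$, let $\Xi_{\tau,k}$ be the vector of signs of the level-$k$ matches in the block $[\tau_k,\tau_k+\ell_k)$. It has $b/2$ entries, or none if the block lies outside $[0,T)$.

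Let $\mathcal G_{\tau,k}$ be generated by $\mathcal F_\tau$, all signs of levels below $k$, and the level-$k$ signs to the right of the block. The block lies in $[\tau,\tau+2\ell_k)$, so $\Xi_{\tau,k}$ is independent of $\mathcal G_{\tau,k}$.

For each match in the block, take $\chi$ of its left contestant minus $\chi$ of its right contestant. The vector of these numbers has the form $a(v_{\tau_k})$, where $a$ is a $\mathcal G_{\tau,k}$-measurable map from states to vectors with entries in $\{-1,0,1\}$. Put
$$U_{\tau,k}=\langle a(v_{\tau_k}),\Xi_{\tau,k}\rangle/b .$$
Every block except the first corresponds to exactly $\ell_k$ values of $\tau\in\{1,\dots,T\}$. Therefore
$$\Lambda_{k+1}-\Lambda_k=\ell_kU_{0,k}+\sum_{\tau=1}^TU_{\tau,k}. \tag{6}$$
Since $v_0$ is fixed, $\mathbb EU_{0,k}=0$.

*The gain at one scale.* Write $V=v_{\tau_k}$ and $W=v_{\tau_{k+J}}$, and define
$$\eta_{\tau,k}=\mathbb H(V|W,\mathcal F_\tau),\qquad\iota_{\tau,k}=\mathbb I(W;\Xi_{\tau,k}|\mathcal G_{\tau,k}).$$
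We drop the subscripts for a moment. Let $\hat V$ be a most likely value of $V$ given $W$ and $\mathcal F_\tau$, and put $q=\Pr(V\ne\hat V)$. A distribution whose largest probability is $y$ has entropy at least $-\ln y\ge1-y$. Hence $q\le\min\{1,\eta\}$.

Apply Lemma 13 twice. First take $c=a(\hat V)$ and $Z=W$, for which $|c|^2\le b/2$. Then take $c=a(V)-a(\hat V)$ and $Z=(V,W)$, for which $\mathbb E|c|^2\le2bq$ and the information is at most $\iota+\eta$. Adding the results gives
$$\sqrt b\;\mathbb EU\le\sqrt\iota+2\sqrt{q(\iota+\eta)}\le3\sqrt\iota+2\min\{\eta,\sqrt\eta\}. \tag{7}$$

*Summing over scales.* Since $W$ is determined by $V$ and $\mathcal F_\tau$,
$$\eta_{\tau,k}=\mathbb H(v_{\tau_k}|\mathcal F_\tau)-\mathbb H(v_{\tau_{k+J}}|\mathcal F_\tau).$$
These entropies lie in $[0,S]$, so telescoping gives $\sum_{k<m}\eta_{\tau,k}\le JS$. Together with Cauchy–Schwarz, this yields
$$\sum_{k<m}\min\{\eta_{\tau,k},\sqrt{\eta_{\tau,k}}\}\le\beta. \tag{8}$$

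*Summing over time.* Fix $k$. If $k+J>m$, then $W$ is constant and $\iota_{\tau,k}=0$ for all $\tau\ge1$.

Otherwise $\{1,\dots,T\}$ splits into intervals of length $\ell_{k+J}$, on each of which $W$ is one and the same variable. Each interval splits into arithmetic progressions with $2^J$ terms and difference $\ell_k$. The $\sigma$-field $\mathcal G_{\tau-\ell_k,k}$ contains $\mathcal G_{\tau,k}$ and determines $\Xi_{\tau,k}$. Hence
$$\iota_{\tau,k}\le\mathbb H(W|\mathcal G_{\tau,k})-\mathbb H(W|\mathcal G_{\tau-\ell_k,k}),$$
and the sum along each progression is at most $S$. In both cases,
$$\frac1T\sum_{\tau=1}^T\sqrt{\iota_{\tau,k}}\le\sqrt{S2^{-J}}\le\frac{\sqrt S}{m}. \tag{9}$$

Combining (6)–(9) gives
$$\mathbb E(\Lambda_m-\Lambda_0)\le T\,\frac{3\sqrt S+2\beta}{\sqrt b}\le\frac T4 .$$
By (5), $E\ge T/4\ge2^m$. □

**Corollary 15.** *Fix $\gamma$ and $\varepsilon$, and let $E^*$ be the least error bound attainable with $S$ bits and confidence $3/4$. There are constants $c,C>0$ such that, for $5\log N\le S\le N$,*
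$$c\max\left\{\frac N{S^2\log^2N},\sqrt{\frac N{S\log N}}\right\}-2\;\le\;\log E^*\;\le\;C\,\frac{N\log^2N}S .$$
*In particular, $\log E^*=N^{1+o(1)}$ when $S=N^{o(1)}$. An error bound polynomial in $N$ requires $S=\Omega\bigl(N/(\log^2N\,\log\log N)\bigr)$.*

*Proof.* The upper bound is Theorem 9 with $d=\lfloor S/\log N\rfloor-4$.

For the lower bound, let $m$ be the integer part of $c$ times the maximum. If $m\ge2$, then $J\le3\log N$ and Theorem 14 applies for small $c$. If $m<2$, use $E^*\ge1$, which follows from (2) and (3) with $T=1$.

For the last claim, Theorem 14 with $m=\lfloor\log E^*\rfloor+2$ shows that $N<2500m^2JS$. □

## Conclusions

An optimist can recover what it needs of its past by imagining its future. This lowers the memory required for a finite error bound from $\Theta(N)$ bits to $\Theta(\log N)$. The complete record of contradictions is nevertheless almost the smallest that permits polynomially many errors.

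Our bounds agree up to logarithmic factors at both ends of the range: in $\log E^*$ when memory is polylogarithmic, and in the memory when errors are polynomial. In between they determine $\log E^*$ only up to a polynomial. We also leave open whether deterministic agents can manage with substantially fewer than $\sqrt N$ bits.
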